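# A Telescoping Proof of the Posterior Characterization for Pitman–Yor Priors

Claude

*Autonomous unpublished manuscript*

Theorem 3 of Ishwaran and James (2001) characterizes the posterior of a semiparametric hierarchical model under a Pitman–Yor prior. Its substance lies in two results that are quoted there from Pitman: the prediction rule, and the law of the random measure given a sample. We prove the theorem, including both of these results, directly from the stick-breaking definition. One argument covers all parameters $0\le a<1$, $b>-a$ and every nonatomic base distribution on a Polish space. The main observation is that two neighboring atoms can be interchanged once expectations are weighted by the length of stick left between them. This makes the sum over all atoms telescope, which gives the posterior after one draw, and a short induction does the rest. The only distribution theory needed is a pair of textbook properties of the finite dimensional Dirichlet distribution.

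KEY WORDS: Dirichlet distribution; Pitman–Yor process; Pólya urn; Prediction rule; Size-biased sampling; Stick-breaking prior.

## 1. INTRODUCTION

This article gives a short proof of the posterior characterization for hierarchical models with a Pitman–Yor prior (Ishwaran and James 2001, Theorem 3), which extends a result of Lo (1984) for the Dirichlet process. The original proof is an application of Fubini's theorem to a disintegration of the joint law of the random measure and a sample from it. That disintegration is the hard part, and it is taken from Pitman (1995; 1996a, Corollary 20). Here we derive it, starting from independent beta random variables.

There are three established routes to results of this kind. The first begins with the urn. One shows that the urn sequence is exchangeable, obtains limiting frequencies from a representation theorem of de Finetti type, identifies these with the stick-breaking weights, and then conditions on the sample (Pitman 1995, 1996a, 2006). The second uses Palm calculus for a Poisson process (Perman, Pitman, and Yor 1992; James 2002; see also Last 2018 and Basrak 2025). It builds the prior from a gamma process when $a=0$ and from a tilted stable process when $a>0$, and each construction must then be matched with the stick-breaking one.

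The third route works with the sticks themselves. Sethuraman (1994) obtained the posterior in this way for $a=0$, using uniqueness of the solution to a distributional equation. Miller (2018), for $a=0$, and Lawless and Arbel (2018), for $0<a<1$, found the law of the partition induced by a sample by summing over all assignments of observations to sticks. The latter calculation evaluates a nested infinite series and a sum over permutations, and it does not address the posterior of the random measure.

Our proof belongs to the third group. It uses no Poisson process, representation theorem, fixed point argument, or partition formula, and the only series to be summed is a telescoping one.

### 1.1 The Pitman–Yor Process

Let $H$ be a nonatomic distribution on a Polish space $\mathcal Y$. Let $\mathcal M$ be the space of probability measures on $\mathcal Y$, with the Borel $\sigma$ algebra of weak convergence. Fix $0\le a<1$ and $b>-a$, and take mutually independent variables

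$$V_k\sim\mathrm{Beta}(1-a,\,b+ka),\qquad Z_k\sim H,\qquad k\ge1.$$

Write $R_0=1$ and $R_k=(1-V_1)\cdots(1-V_k)$ for the length of stick left after $k$ breaks. The Pitman–Yor process $\mathcal{PY}(a,b)$ is the law of

$$P=\sum_{k=1}^\infty p_k\,\delta_{Z_k},\qquad p_k=R_{k-1}V_k=R_{k-1}-R_k. \tag{1}$$

Because $\sum_k \mathrm E(V_k)=\sum_k(1-a)/(b+1+(k-1)a)$ diverges,

$$\mathrm E(R_N)=\prod_{k=1}^N\bigl(1-\mathrm E(V_k)\bigr)\longrightarrow0. \tag{2}$$

Hence $R_N$ decreases to $0$, and the weights sum to $1$, almost surely.

Let $P^{(k)}$ be the measure built in the same way from the pairs $(V_j,Z_j)$ with $j>k$. By construction, $P^{(k)}\sim\mathcal{PY}(a,b+ka)$ is independent of the first $k$ pairs, and

$$P=\sum_{j=1}^k p_j\,\delta_{Z_j}+R_k\,P^{(k)}. \tag{3}$$

### 1.2 Outline of the Text

Section 2 states the posterior characterization. Section 3 presents the two lemmas behind it and relates them to earlier work. Section 4 notes some consequences for truncations. Complete proofs of the lemmas and the theorem are in the Appendix.

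## 2. POSTERIOR CHARACTERIZATION

Consider data $\mathbf X=(X_1,\dots,X_n)$ from the model

$$
\begin{aligned}
(X_i\mid \mathbf Y,\theta,P)&\overset{\text{ind}}{\sim} f(\cdot\mid Y_i,\theta),\qquad i=1,\dots,n,\\
(Y_i\mid P)&\overset{\text{iid}}{\sim}P,\\
\theta&\sim\pi(d\theta),\\
P&\sim\mathcal{PY}(a,b).
\end{aligned}\tag{4}
$$

Here $\mathbf Y=(Y_1,\dots,Y_n)$, the parameter $\theta\in\Re^d$ is independent of $(\mathbf Y,P)$, and $f(x\mid y,\theta)$ is a jointly measurable density with respect to a $\sigma$-finite measure.

For $\mathbf y\in\mathcal Y^n$ with $n\ge1$, let $y_1^*,\dots,y_m^*$ be its distinct values in order of appearance, with multiplicities $n_1,\dots,n_m$. Define $Q_{\mathbf y}$ to be the law of

$$\sum_{j=1}^m W_j\,\delta_{y_j^*}+W_{m+1}P^*, \tag{5}$$

where

$$\mathbf W\sim\mathrm{Dirichlet}(n_1-a,\dots,n_m-a,\;b+ma),\qquad P^*\sim\mathcal{PY}(a,b+ma)$$

are independent. All of these Dirichlet parameters are positive, and their sum is $b+n$. Also define

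$$\nu_{\mathbf y}=\sum_{j=1}^m\frac{n_j-a}{b+n}\,\delta_{y_j^*}+\frac{b+ma}{b+n}\,H. \tag{6}$$

Both $Q_{\mathbf y}$ and $\nu_{\mathbf y}$ are measurable in $\mathbf y$, as is seen by treating each of the finitely many patterns of ties separately. The generalized Pólya urn is the sequence of laws

$$\pi_1=H,\qquad \pi_{n+1}(d\mathbf y,dz)=\pi_n(d\mathbf y)\,\nu_{\mathbf y}(dz).$$

**Theorem 1.** *Let $0\le a<1$, $b>-a$, and $n\ge1$, and let $H$ be nonatomic. The following hold in model (4).*

*(a) The joint law of $(\mathbf Y,P)$ is $\pi_n(d\mathbf y)\,Q_{\mathbf y}(dP)$. That is, $\mathbf Y$ follows the generalized Pólya urn, and the posterior of $P$ given $\mathbf Y=\mathbf y$ is the law of (5).*

*(b) For every nonnegative or integrable function $\psi$ on $\mathcal M$, the posterior $\mathcal P(\cdot\mid\mathbf X)$ of $P$ satisfies*

$$\int_{\mathcal M}\psi(P)\,\mathcal P(dP\mid\mathbf X)=\int_{\mathcal Y^n}\int_{\mathcal M}\psi(P)\,Q_{\mathbf y}(dP)\,\pi(d\mathbf y\mid\mathbf X), \tag{7}$$

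*where*

$$\pi(d\mathbf y\mid\mathbf X)=\frac{L(\mathbf y)\,\pi_n(d\mathbf y)}{\int L\,d\pi_n},\qquad L(\mathbf y)=\int_{\Re^d}\prod_{i=1}^n f(X_i\mid y_i,\theta)\,\pi(d\theta).$$

As with any statement about a posterior, (7) is understood for almost every $\mathbf X$. Parts (a) and (b) together are the whole of Theorem 3 in Ishwaran and James (2001).

## 3. WEIGHTING, SPLITTING, AND TELESCOPING

### 3.1 Two Dirichlet Identities

The following facts are standard, and facts of this kind also drive the argument of Sethuraman (1994). To *weight* a law by a nonnegative variable means to multiply it by that variable and renormalize.

**Lemma 1.** *Let $\mathbf W\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_r)$, with $r\ge2$ and all $\alpha_j>0$.*

*(a) (Weighting.) We have $\mathrm E(W_j)=\alpha_j/\sum_l\alpha_l$, and weighting the law of $\mathbf W$ by $W_j$ gives the Dirichlet law with $\alpha_j$ replaced by $\alpha_j+1$.*

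*(b) (Splitting.) If $V\sim\mathrm{Beta}(s,t)$ is independent of $\mathbf W$ and $s+t=\alpha_r$, then*

$$\bigl(W_1,\dots,W_{r-1},\,W_rV,\,W_r(1-V)\bigr)\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_{r-1},s,t).$$

The two parts fit together for the Pitman–Yor process because, for any $c$,

$$c+1=(1-a)+(c+a). \tag{8}$$

Thus a last Dirichlet parameter $c$, once raised by weighting, is exactly the right size to be split by the first break of a $\mathcal{PY}(a,c)$ process.

### 3.2 A Single Draw

The next lemma says that, jointly with $P$, a draw from $P$ has the same law as the first atom of $P$.

**Lemma 2.** *Let $P$ be given by (1), with $0\le a<1$ and $b>-a$. For every bounded measurable $g$ on $\mathcal Y\times\mathcal M$,*

$$\mathrm E\int g(z,P)\,P(dz)=\mathrm E\,g(Z_1,P). \tag{9}$$

The left side is $\sum_k\mathrm E[(R_{k-1}-R_k)\,g(Z_k,P)]$. It telescopes because of the identity

$$\mathrm E\bigl[R_k\,g(Z_k,P)\bigr]=\mathrm E\bigl[R_k\,g(Z_{k+1},P)\bigr],\qquad k\ge1, \tag{10}$$

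which comes from one weighting and one splitting.

The statement of Lemma 2 is known. It is the one-step form of invariance under size-biased permutation, due to McCloskey (1965) for $a=0$ and to Perman et al. (1992) and Pitman (1995, 1996b) in general. The closest antecedent of our proof is Pitman (1996b), who characterized this invariance by the symmetry, for every $k$, of the law of $(p_1,\dots,p_k)$ weighted by $R_1\cdots R_{k-1}$. Identity (10) expresses that symmetry for a single pair of neighbors, although we do not use Pitman's criterion. Updating a posterior one observation at a time is also a familiar device. What we contribute is the telescoping passage from (10) to (9), which we have not seen elsewhere, and the resulting elementary proof of Theorem 1.

## 4. REMARKS ON TRUNCATIONS

The truncation moments in Theorem 1 of Ishwaran and James (2001) can be read off from Lemma 2. Let $r\ge1$ be an integer and write $\gamma^{(r)}=\gamma(\gamma+1)\cdots(\gamma+r-1)$, with $\gamma^{(0)}=1$. The atoms $Z_k$ are almost surely distinct, so the choice $g(z,P)=P\{z\}^{r-1}$ in (9) gives

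$$\mathrm E\sum_{k\ge1}p_k^r=\mathrm E\bigl(V_1^{r-1}\bigr)=\frac{(1-a)^{(r-1)}}{(b+1)^{(r-1)}}.$$

Applying this to $P^{(N-1)}$ in (3) yields

$$\mathrm E\sum_{k\ge N}p_k^r=\mathrm E\bigl(R_{N-1}^r\bigr)\,\frac{(1-a)^{(r-1)}}{(b+(N-1)a+1)^{(r-1)}},$$

where $R_{N-1}=\sum_{k\ge N}p_k$ and, by independence,

$$\mathrm E\bigl(R_{N-1}^r\bigr)=\prod_{k=1}^{N-1}\frac{(b+ka)^{(r)}}{(b+(k-1)a+1)^{(r)}}.$$

The $\mathcal L_1$ inequality in their Theorem 2 needs only a standard coupling, for which we claim no novelty. Write $Y_i=Z_{K_i}$, where $K_i=k$ with probability $p_k$. Then the values $Z_{\min(K_i,N)}$ are a sample from the truncated measure obtained by setting $V_N=1$. The two samples agree unless some $K_i$ exceeds $N$. Hence the marginal densities of $\mathbf X$ under the truncated and full priors satisfy

$$\|\mu_N-\mu_\infty\|_1\le2\bigl(1-\mathrm E[(1-R_N)^n]\bigr).$$

This holds for any stick-breaking weights that sum to $1$, and it implies their bound $4\bigl(1-\mathrm E[(1-R_{N-1})^n]\bigr)$.

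## APPENDIX: PROOFS

### A.1 PROOF OF LEMMA 1

For (a), multiply the Dirichlet density by $w_j$ and use $\Gamma(x+1)=x\Gamma(x)$. For (b), take independent gamma variables $G_1,\dots,G_{r-1},G',G''$ with unit scale and shapes $\alpha_1,\dots,\alpha_{r-1},s,t$. The ratio $G'/(G'+G'')\sim\mathrm{Beta}(s,t)$ is independent of $(G_1,\dots,G_{r-1},G'+G'')$. So we may take $V$ to be this ratio and $\mathbf W$ to be this vector divided by its sum. The vector in (b) is then $(G_1,\dots,G_{r-1},G',G'')$ divided by its sum. ∎

### A.2 PROOF OF LEMMA 2

We first prove (10). Condition on all pairs $(V_j,Z_j)$ with $j\ne k,k+1$. By (3),

$$P=\sum_{j<k}p_j\,\delta_{Z_j}+R_{k-1}\Bigl(U_1\,\delta_{Z_k}+U_2\,\delta_{Z_{k+1}}+U_3\,P^{(k+1)}\Bigr),$$

where

$$\mathbf U=\bigl(V_k,\;(1-V_k)V_{k+1},\;(1-V_k)(1-V_{k+1})\bigr),$$

and only $\mathbf U$, $Z_k$, and $Z_{k+1}$ remain random.

Weight the conditional law by $1-V_k$. By Lemma 1(a), $(V_k,1-V_k)$ becomes $\mathrm{Dirichlet}(1-a,\,b+ka+1)$. The variables $V_{k+1},Z_k,Z_{k+1}$ keep their laws, and all four variables remain independent. By Lemma 1(b) and (8) with $c=b+ka$, we now have

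$$\mathbf U\sim\mathrm{Dirichlet}\bigl(1-a,\;1-a,\;b+(k+1)a\bigr).$$

Interchanging $(U_1,Z_k)$ with $(U_2,Z_{k+1})$ therefore preserves the weighted law, and it does not change $P$. So $(1-V_k)\,g(Z_k,P)$ and $(1-V_k)\,g(Z_{k+1},P)$ have the same conditional expectation. Multiplying by $R_{k-1}$ and averaging gives (10).

Now write $g_k=g(Z_k,P)$. By (1) and (10),

$$\sum_{k=1}^N\mathrm E(p_kg_k)=\sum_{k=1}^N\Bigl(\mathrm E(R_{k-1}g_k)-\mathrm E(R_kg_{k+1})\Bigr)=\mathrm E(g_1)-\mathrm E(R_Ng_{N+1}).$$

Let $N\to\infty$. Since $g$ is bounded, the left side tends to $\mathrm E\int g(z,P)\,P(dz)$, and the last term tends to $0$ by (2). ∎

### A.3 PROOF OF THEOREM 1

We prove (a) by induction on $n$. By Lemma 2, $(Y_1,P)$ has the same law as $(Z_1,P)$. Here $Z_1\sim H$, and by (3), given $Z_1=z$ the measure $P=V_1\delta_z+(1-V_1)P^{(1)}$ has law $Q_z$. This is the case $n=1$.

If (a) holds for $n$, then $(\mathbf Y,P,Y_{n+1})$ has law $\pi_n(d\mathbf y)\,Q_{\mathbf y}(dP)\,P(dz)$. It is therefore enough to show that, for each fixed $\mathbf y\in\mathcal Y^n$,

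$$Q_{\mathbf y}(dP)\,P(dz)=\nu_{\mathbf y}(dz)\,Q_{(\mathbf y,z)}(dP). \tag{A.1}$$

Let $P$ now denote the measure (5), and let $g$ be bounded and measurable. The integral of $g$ against the left side of (A.1) is

$$\sum_{j=1}^m\mathrm E\bigl[W_j\,g(y_j^*,P)\bigr]+\mathrm E\Bigl[W_{m+1}\int g(z,P)\,P^*(dz)\Bigr]. \tag{A.2}$$

For $j\le m$, weighting by $W_j$ raises $n_j$ by one, which turns $Q_{\mathbf y}$ into $Q_{(\mathbf y,y_j^*)}$. By Lemma 1(a), the $j$th term of (A.2) is thus

$$\frac{n_j-a}{b+n}\int g(y_j^*,P)\,Q_{(\mathbf y,y_j^*)}(dP). \tag{A.3}$$

For the last term, use (3) to write $P^*=V\delta_Z+(1-V)P^{**}$. Here $\mathbf W$ and

$$V\sim\mathrm{Beta}\bigl(1-a,\,b+(m+1)a\bigr),\qquad Z\sim H,\qquad P^{**}\sim\mathcal{PY}\bigl(a,\,b+(m+1)a\bigr)$$

are mutually independent. Given $\mathbf W$, the measure $P$ is a fixed measurable function of $P^*$. Lemma 2, applied to $P^*$, therefore shows that the last term of (A.2) equals $\mathrm E[W_{m+1}\,g(Z,P)]$, where

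$$P=\sum_{j=1}^mW_j\,\delta_{y_j^*}+W_{m+1}V\,\delta_Z+W_{m+1}(1-V)\,P^{**}.$$

Weight by $W_{m+1}$, which has mean $(b+ma)/(b+n)$. By both parts of Lemma 1 and (8) with $c=b+ma$, the $m+2$ coefficients in this display become

$$\mathrm{Dirichlet}\bigl(n_1-a,\dots,n_m-a,\;1-a,\;b+(m+1)a\bigr),$$

and they remain independent of $(Z,P^{**})$. Since $H$ is nonatomic, $Z$ is almost surely different from every $y_j^*$. So, under the weighted law, $P$ given $Z=z$ has law $Q_{(\mathbf y,z)}$. The last term of (A.2) is thus

$$\frac{b+ma}{b+n}\iint g(z,P)\,Q_{(\mathbf y,z)}(dP)\,H(dz). \tag{A.4}$$

Adding the terms (A.3) and (A.4) and comparing with (6) proves (A.1), and hence (a).

For (b), note that given $(\mathbf Y,P)$ the data have density $L(\mathbf Y)$. Their marginal density is $\int L\,d\pi_n$, which is positive and finite for almost every $\mathbf X$. By Bayes rule and (a), the posterior of $(\mathbf Y,P)$ is

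$$\frac{L(\mathbf y)\,\pi_n(d\mathbf y)\,Q_{\mathbf y}(dP)}{\int L\,d\pi_n}=\pi(d\mathbf y\mid\mathbf X)\,Q_{\mathbf y}(dP).$$

Integrating $\psi(P)$ against this law gives (7). ∎
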